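# Closed-Loop Oja Learning Separates Independent Sources from Near-Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Oja's linear subspace rule has no averaged drift on whitened data. We show that once its weights also bias the sampler, as in coupled Langevin–Oja learning, the same rule performs independent component analysis. For orthogonal mixtures of $n$ i.i.d. Gaussian scale-mixture sources, we prove three results. First, at every rank and every admissible coupling strength, the averaged flow converges from almost every initialization to a span of sources. Second, at rank $n/2$ and weak coupling, the online iteration follows an explicit learning curve with a sharp transition. Third, $O(\log n)$ runs recover the mixing matrix to vanishing average error in polynomial time, using $n\,\mathrm{polylog}(n)$ closed-loop observations, while $\Omega(n)$ are necessary. Feedback through the sampler therefore takes a linear Hebbian rule below the quadratic low-degree barrier for passively sampled data.

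## 1 Introduction

Linear Hebbian rules extract principal subspaces [13]. Their averaged dynamics depend only on the input covariance, so Hebbian methods for independent component analysis (ICA) add a nonlinearity [14]. In dimension $n$, ICA is also much more expensive than PCA. Li and Jordan [9] analyze online tensorial ICA with $\tilde O(n^4)$ samples, and Ricci, Bardone and Goldt [17] reach order $n^2$ for one non-Gaussian direction by smoothing the loss. Auddy and Yuan [2] show that order $n$ samples suffice statistically, whereas the threshold for low-degree polynomial algorithms is $n^2$ up to logarithms.

These results concern passive data. Li et al. [10] instead feed Oja's rule with Langevin agents whose potential $-\frac12\|Wx\|_2^2$ depends on the current weights. Their alignment theorem fixes the potential and assumes a spectral gap, and they describe the coupled equilibria as principal subspaces. This leaves a question: *What does the coupled system learn from white data, which have no principal subspace, and how many observations does it need?*

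We answer it for a standard family of sparse sources.

- **Attractors.** Feedback makes every span of $m$ sources stable, and almost every averaged trajectory converges to one of them (Theorem 1).
- **Learning curve.** At half rank, the stochastic iteration separates all but a vanishing fraction of the sources in a single transition, whose profile we compute (Theorem 3).
- **Sample complexity.** The resulting ICA algorithm uses a near-linear number of observations, which is optimal up to logarithms at fixed accuracy (Theorem 4).

Reweighting data so that a covariance reveals higher moments is an established idea in ICA [7, 21]. Vempala and Xiao [18] state a nearly linear passive bound for a recursive version of it. That statement is in tension with the later lower bound in [2], and our proofs use neither. Bi et al. [4] obtain linear sample complexity when several environments sharing the mixing matrix are supplied. Here there is one source distribution, and the learner must find informative perturbations of it from a random start. Learner-dependent distributions are also the subject of performative prediction [16]. We know of no earlier source-separation guarantee for the linear Oja rule driven by such feedback.

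## 2 Problem Formulation: From Coupled Exploration to Tilted Sources

### 2.1 Sources and Feedback

Let $\mu$ be the law of $x=As$, where $A=(a_1,\dots,a_n)$ is an unknown orthogonal matrix and $s_i=\sqrt{v_i}\,g_i$. The $g_i$ are standard Gaussian, the $v_i$ have a fixed nondegenerate law $\nu$ on $[v_-,v_+]\subset(0,\infty)$ with mean one, and all these variables are independent. Thus $\mu$ has identity covariance, and each source has excess kurtosis $\kappa=3\operatorname{Var}_\nu(v)>0$.

Let $W\in\mathbb R^{m\times n}$ have orthonormal rows, and put $P=W^TW$ and $P^\perp=I-P$. Adding the potential of [10], at inverse temperature $\beta<1/v_+$, to the Langevin sampler of $\mu$ gives the invariant law

$$\pi_P(dx)\propto e^{\beta x^TPx/2}\mu(dx),\qquad \Sigma_P=\int xx^T\,d\pi_P.$$

We work in the quasi-static regime, in which the sampler equilibrates between weight updates. The averaged Oja flow $\dot W=W\Sigma_PP^\perp$ becomes

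$$\dot P=\Pi_P(\Sigma_P),\qquad \Pi_P(B)=PBP^\perp+P^\perp BP. \tag{1}$$

At $\beta=0$ this vector field vanishes identically.

### 2.2 The Online Iteration and the Mixing Error

**Algorithm 1 (Closed-Loop Oja).** Draw $W_0$ uniformly among matrices with orthonormal rows. For $k=0,1,\dots$:

1. Observe a fresh $x\sim\pi_{P_k}$, and set $y=W_kx$.
2. Set $\widetilde W=W_k+\eta(yx^T-yy^TW_k)$.
3. Orthonormalize the rows of $\widetilde W$ to obtain $W_{k+1}$.

Let $S=A^T(2P-I)A$, a symmetric orthogonal matrix. Write $d$ for the vector of its diagonal entries and $D=\operatorname{diag}(d)$. Define

$$E_{\rm mix}(P)=\frac1n\sum_{i\ne j}S_{ij}^2=1-\frac1n\|d\|_2^2.$$

This vanishes exactly when $P$ projects onto a span of columns of $A$. Quantitatively, with $\operatorname{sign}0=1$,

$$\|S-\operatorname{diag}(\operatorname{sign}d)\|_F^2=2\sum_i(1-|d_i|)\le 2nE_{\rm mix}(P). \tag{2}$$

Throughout, $L=\log n$, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. Constants $c,C$ and the meaning of "$n$ large" depend only on $\nu$.

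## 3 Representation Dynamics: Attractors and the Learning Curve

### 3.1 Source Subspaces as Attractors

**Theorem 1 (Separation by the Averaged Flow).** *Let $1\le m<n$ and $0<\beta<1/v_+$. Each of the $\binom nm$ projections onto a span of $m$ columns of $A$ is an exponentially stable equilibrium of (1). For almost every $P_0$, the trajectory converges to one of them.*

**Proof Outline (Full proof in Appendix A).** The flow ascends the partition function of $\pi_P$. This function is strictly convex along a curve that moves one source into or out of the subspace, so every mixed equilibrium is unstable. The argument is a subspace form of the convexity in squared coordinates used in [3, 6].

### 3.2 Covariance Response to Feedback

To count samples, we need an expansion of $\Sigma_P$ that is useful at a random initialization, where the entries of $D$ have size about $n^{-1/2}$.

**Proposition 2 (Covariance Response).** *Let $m=n/2$ and $0<\beta\le c/L$. For every $P$ there is a scalar $\lambda=1+O(\beta)$ such that*

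$$\Big\|\Sigma_P-(\lambda I-\beta P)^{-1}-\frac{\kappa\beta}{4}ADA^T\Big\|\le CL\beta^2\|S\|_{\max}.$$

**Proof Outline (Full proof in Appendix B).** We condition on the source variances and derive an exact cavity identity, in the spirit of the adaptive TAP equations [15]. A Poincaré inequality controls its fluctuations.

**Implication.** The resolvent term commutes with $P$ and produces no drift. After rescaling time, the leading dynamics are $\dot S=D-SDS$. This is Wegner's diagonalizing flow [20], running in a basis unknown to the learner.

### 3.3 A Sharp Separation Transition

**Theorem 3 (Closed-Loop Learning Curve).** *Let $n$ be even and large, let $m=n/2$, and suppose*

$$n^{-1/30}\le\rho\le L^{-14},\qquad 0<\beta\le\rho^5,\qquad 0<\eta\le\rho^{10}\beta/n.$$

*Set $h=\kappa\beta\eta/4$ and $u_k=\sqrt{2/n}\,(1+h)^k$, and let $Z\sim N(0,1)$. With probability at least $1-n^{-2}$, Algorithm 1 satisfies*

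$$\Big|E_{\rm mix}(P_k)-\mathbb E\frac1{1+u_k^2Z^2}\Big|\le CL^6\sqrt\rho\qquad\text{for all }k\le L^2/h. \tag{3}$$

**Proof Outline (Full proof in Appendix C).** The diagonal of the random initial reflection is approximately Gaussian. It first grows by a factor $1+h$ per step, with errors controlled by Proposition 2. The learned subspace stays close to a diagonal rescaling of the initial one. Its leverage scores then approximately obey $\dot d_i=d_i(1-d_i^2)$, which gives (3).

**Implication.** The mixing error falls from nearly one to nearly zero around step $2\log n/(\kappa\beta\eta)$, in a window of order $1/(\beta\eta)$. The coupling $\beta$ and the scaled step size $n\eta$ may both be inverse polylogarithmic. The transition then takes $n\,\mathrm{polylog}(n)$ observations.

## 4 Source Recovery and Sample Complexity

One run splits the sources into two random halves. Independent runs assign each source a binary word, and products of projections isolate it.

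**Algorithm 2 (Closed-Loop ICA).**

1. Run Algorithm 1 independently $r=\lceil8L\rceil$ times, with $m=n/2$, for $\lceil L^{3/2}/(\beta\eta)\rceil$ steps each. Call the outputs $P^{(l)}_+$, and put $P^{(l)}_-=I-P^{(l)}_+$.
2. Start from $Q_\emptyset=I$. At level $l=1,\dots,r$, extend each surviving sign word $\sigma$ by $Q_{\sigma\pm}=P^{(l)}_\pm Q_\sigma$. Keep the words with $\|Q\|_F^2\ge1/2$.
3. Return a top left singular vector of each final survivor. Truncate or pad the list to $n$ unit vectors $\hat a_i$.

We use the average loss

$$\ell(\hat A,A)=\min_{\varpi}\frac1n\sum_i\sin^2\angle(a_i,\hat a_{\varpi(i)}),$$

where $\varpi$ ranges over permutations. This is the square of the average loss in [2].

**Theorem 4 (Near-Linear Sample Complexity).** *Let $n$ be even and large.*

*(i) For $n^{-1/100}\le\epsilon\le1$, take $\rho=(\epsilon/L^9)^2$, $\beta=\rho^5$ and $\eta=\rho^{15}/n$. Algorithm 2 uses $n(L/\epsilon)^{O(1)}$ observations and polynomial time. For every $A$, it achieves $\ell(\hat A,A)\le\epsilon$ with probability at least $1-1/n$.*

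*(ii) Consider any procedure that makes $N$ observations, adaptively choosing projections of any rank and couplings in $[0,1/(2v_+)]$. If it achieves $\ell\le1/4$ with probability at least $1/2$ for every $A$, then $N\ge cn$.*

**Proof Outline (Full proof in Appendix D).** By symmetry, the sources receive distinct words with high probability. Each level of the tree is an isometry, so errors add across levels. The lower bound is an entropy comparison.

## 5 Discussion and Limitations

The saving comes from letting the sampler apply the tilt. Imposing it on passive data would require importance weights whose logarithm has variance of order $\beta^2n$. We count the learner's observations and computation, and treat sampling as the environment's response. If every observation is within total variation $\varepsilon_0$ of equilibrium given the past, a coupling adds at most $N\varepsilon_0$ to the failure probability over $N$ observations. We do not analyze a sampler far from equilibrium.

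Our state space is $\mathbb R^n$, whereas the theorems of [10] concern compact manifolds. The quantitative results require identically distributed scale mixtures, half rank and weak coupling. They are asymptotic: the unoptimized bound in Theorem 4 is $nL^{363}\epsilon^{-40}$, and we report no experiments. Finally, the passive lower bound in [2] concerns low-degree algorithms over a larger source class. We do not prove passive hardness for each fixed $\nu$.

## A Attractors of the Averaged Flow

The dynamics are rotation equivariant, so we take $A=I$ until Section D.2. Put $V=\operatorname{diag}(v)$. Gaussian integration gives

$$\mathcal Z(P):=\mathbb E_\mu e^{\beta x^TPx/2}=\mathbb E_{\nu^{\otimes n}}\det(WBW^T)^{-1/2},\qquad B=I-\beta V\succ0.$$

The map $\Pi_P$ is the orthogonal projection onto the tangent space of the Grassmannian. Hence (1) is the gradient ascent flow of the analytic function $(2/\beta)\log\mathcal Z$.

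**Proof of Theorem 1.**

*Step 1: A convex curve.* Let $H\subset e_j^\perp$ have dimension $m-1$, and let $w$ be a unit vector orthogonal to $H$ and $e_j$. Let $P(t)$ project onto $H\oplus\operatorname{span}(\sqrt t\,e_j+\sqrt{1-t}\,w)$. Since $e_j$ is an eigenvector of $B$,

$$\det(W(t)BW(t)^T)=\det(B_H)\,[\,tB_{jj}+(1-t)\alpha\,].$$

Here $B_H$ is the compression of $B$ to $H$, and $\alpha>0$ is its Schur complement in the compression to $H\oplus\operatorname{span}(w)$. The variable $B_{jj}$ is nondegenerate and independent of $\alpha$. Therefore

$$\frac{d^2}{dt^2}\mathcal Z(P(t))=\frac34\,\mathbb E\frac{(B_{jj}-\alpha)^2}{\det(B_H)^{1/2}[tB_{jj}+(1-t)\alpha]^{5/2}}>0. \tag{A.1}$$

*Step 2: Mixed equilibria.* If $P$ is not diagonal, some $P_{jj}$ lies in $(0,1)$. Then $P$ is the point $t=P_{jj}$ on such a curve, with $H=\operatorname{ran}P\cap e_j^\perp$. If $P$ is critical, (A.1) shows that its Hessian has a positive eigenvalue.

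Every analytic gradient trajectory on a compact analytic manifold converges to a critical point [11]. For a $C^1$ diffeomorphism, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set [8, Theorem 2]. Applying this to the time-one map shows that almost every limit is diagonal.

*Step 3: Diagonal equilibria.* At a diagonal $P$, invariance under coordinate sign changes makes the gradient vanish. It also makes the Hessian diagonal in the basis of rotations from a selected $e_j$ toward an unselected $e_i$. Rotation by an angle $\varphi$ is the curve above with $w=e_i$ and $t=\cos^2\varphi$.

The function $f(t)=\mathcal Z(P(t))$ is strictly convex, and $f(0)=f(1)$ by exchangeability. Hence $f'(1)>0$, and the second derivative in $\varphi$ at zero is $-2f'(1)<0$. The Hessian is negative definite. ∎

## B Covariance Response via Cavity Identities

### B.1 Conditional Gaussian Structure

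Put $J=\beta P$ and assume $\beta v_+\le1/2$. The law $\pi_P$ is generated by

$$v\sim\nu_J\propto\det(I-VJ)^{-1/2}\nu^{\otimes n},\qquad x\mid v\sim N(0,G),\qquad G=(V^{-1}-J)^{-1}. \tag{B.1}$$

Here $v_-I\preceq G\preceq2v_+I$. Expectations in this appendix refer to $\nu_J$, so $\Sigma_P=\mathbb EG$. Matrix $O(\cdot)$ terms refer to the operator norm.

Define $T=J(I-VJ)^{-1}$, also when some $v_i=0$. Then $0\preceq T\preceq2\beta I$, $T=J+JGJ$, and $G=V+VTV$. Changing $v_l$ by $t$ multiplies $\det(I-VJ)$ by $1-tT_{ll}$ and changes $T$ by

$$\frac{t}{1-tT_{ll}}\,Te_le_l^TT. \tag{B.2}$$

Let $\gamma_i\in[0,2\beta]$ be the value of $T_{ii}$ with $v_i$ set to zero. Then $T_{ii}=\gamma_i/(1-v_i\gamma_i)$, and the law of $v_i$ given the other variances is

$$\nu_{\gamma_i}(dv)\propto(1-v\gamma_i)^{-1/2}\nu(dv).$$

Since $\gamma_i=T_{ii}/(1+v_iT_{ii})$, changing $v_l$ with $l\ne i$ changes $\gamma_i$ by at most $CT_{il}^2$ when $\beta\le c$.

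### B.2 Concentration of the Variances

For bounded $f(v)$, let $(\partial f)^2=\sum_l\sup_{v'}(f(v)-f(v'))^2$, where the $l$th supremum is over changes of coordinate $l$. Write $\|f\|_{(p)}=(\mathbb E|f|^p)^{1/p}$.

**Lemma 5 (Moment Inequality).** *If $\beta\le c$ and $p\ge2$ is a power of two, then $\|f-\mathbb Ef\|_{(p)}\le p\|\partial f\|_{(p)}$.*

**Proof.** We use path coupling [5], followed by a moment iteration as in [1]. If $v,v'$ differ only at $l$, then

$$\sum_{i\ne l}\operatorname{TV}(\nu_{\gamma_i},\nu_{\gamma_i'})\le C\sum_iT_{il}^2\le C\beta^2\le\tfrac12.$$

The operator that resamples a uniformly chosen coordinate therefore contracts Hamming-Lipschitz constants by $1-1/(2n)$. Its iterates converge at this rate on all bounded functions. It is self-adjoint, so its spectral gap is at least $1/(2n)$. Thus

$$\operatorname{Var}g\le2\sum_l\mathbb E(g-g^{(l)})_+^2,$$

where $g^{(l)}$ is the value of $g$ after resampling coordinate $l$.

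Assume $\mathbb Ef=0$. Taking $g=f$ gives $\|f\|_{(2)}^2\le2\|\partial f\|_{(2)}^2$. For $p\ge4$, take $g=|f|^{p/2}$, so that $(g-g^{(l)})_+\le\frac p2|f|^{p/2-1}|f-f^{(l)}|$. Hölder's inequality and division by $\|f\|_{(p)}^{p-2}$ give

$$\|f\|_{(p)}^2\le\|f\|_{(p/2)}^2+\tfrac12p^2\|\partial f\|_{(p)}^2.$$

Summing over powers of two proves the claim. ∎

Define

$$\chi=\max_{i\ne j}|T_{ij}|,\qquad \bar\chi=\max_{i\ne j}|\mathbb ET_{ij}|,\qquad \bar\gamma_i=\mathbb E\gamma_i,\qquad F=\mathbb E\max_i|\gamma_i-\bar\gamma_i|.$$

For $i\ne j$, at least one factor of $T_{il}T_{lj}$ is off-diagonal. Hence (B.2) gives $\partial T_{ij}\le C\beta\chi$. Also $(\partial\gamma_i)^2\le C\sum_{l\ne i}T_{il}^4\le C\beta^2\chi^2$.

Apply Lemma 5 with $p\asymp L$, so that a maximum over $n^2$ entries costs a constant factor. This yields $\|\chi\|_{(p)}\le\bar\chi+CL\beta\|\chi\|_{(p)}$. For $\beta\le c/L$ we conclude that $\|\chi\|_{(p)}\le2\bar\chi$. The same lemma applied to the $\gamma_i$ gives

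$$F\le CL\beta\bar\chi. \tag{B.3}$$

### B.3 Proof of Proposition 2

*Step 1: An exact identity.* By (B.2) and $G=V+VTV$, row $i$ of $G$ equals $v_i/(1-v_i\gamma_i)$ times a vector that does not depend on $v_i$. Set

$$\Lambda(\gamma)=\frac{\int(1-v\gamma)^{-3/2}\,d\nu}{\int v(1-v\gamma)^{-3/2}\,d\nu},\qquad \Gamma=\operatorname{diag}(\gamma_i).$$

Averaging row $i$ first over $v_i$ gives $\mathbb E[V^{-1}G]=\mathbb E[\Lambda(\Gamma)G]$. Consequently

$$\mathbb E[(\Lambda(\Gamma)-J)G]=I. \tag{B.4}$$

The function $\Lambda$ is smooth near zero, with $\Lambda(0)=1$ and $\Lambda'(0)=-\kappa/2$.

*Step 2: Expansion.* Let $\gamma_*$ be the average of the $\bar\gamma_i$, and set

$$\Delta=\max_i|\bar\gamma_i-\gamma_*|,\qquad\lambda=\Lambda(\gamma_*),\qquad G_0=(\lambda I-J)^{-1}.$$

Equation (B.4) reads $\Sigma_P-G_0=-G_0\mathbb E[(\Lambda(\Gamma)-\lambda I)G]$. In particular, both $G_0$ and $\Sigma_P$ equal $I+O(\beta)$. Expanding $\Lambda$ gives

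$$\Sigma_P=G_0+\tfrac\kappa2\operatorname{diag}(\bar\gamma_i-\gamma_*)+O(\beta\Delta+F). \tag{B.5}$$

It follows that, with $b=\beta+\beta^2/(\lambda-\beta)$,

$$\mathbb ET=J+J\Sigma_PJ=bP+O(\beta^2(\Delta+F)). \tag{B.6}$$

*Step 3: Closing the estimates.* Put $\omega=\|S\|_{\max}$. The off-diagonal entries of (B.6) give

$$\bar\chi\le\beta\omega+C\beta^2(\Delta+F).$$

On the diagonal, $\mathbb ET_{ii}=\mathbb E\psi(\gamma_i)$, where $\psi(\gamma)=\gamma\int(1-v\gamma)^{-1}d\nu_\gamma$ satisfies $\psi'=1+O(\beta)$ on $[0,2\beta]$. Thus $\psi(\bar\gamma_i)=b(1+d_i)/2+O(F+\beta^2\Delta)$. Subtract the equation for $j$, average over $j$, and use $\sum_jd_j=0$ to obtain

$$\bar\gamma_i-\gamma_*=\tfrac\beta2d_i+O(\beta^2\omega+\beta\Delta+F). \tag{B.7}$$

Hence $\Delta\le C(\beta\omega+F)$. Combining this with the bound on $\bar\chi$ and (B.3) gives $F\le CL\beta^2\omega$ and $\Delta\le C\beta\omega$. Substituting these bounds and (B.7) into (B.5) finishes the proof. ∎

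## C The High-Dimensional Learning Curve

**Roadmap.** Sections C.1 and C.2 construct an event of probability at least $1-n^{-2}$. Sections C.3 and C.4 are deterministic on that event.

Assume the hypotheses of Theorem 3. Write $\xi=L^2\rho^5$, $\omega_k=\|S_k\|_{\max}$ and $\|w\|_{\rm av}=n^{-1/2}\|w\|_2$. The rows of $S_k$ are unit vectors, so $\omega_k\ge n^{-1/2}$ and the matrix $K_k=((S_k)_{ij}^2)$ is symmetric and doubly stochastic.

### C.1 Drift and Noise of One Update

**Lemma 6 (Perturbed Wegner Iteration).** *There is a matrix martingale $M_k$, with $M_0=0$ and diagonal vector $z_k$, such that*

$$S_{k+1}=S_k+h(D_k-S_kD_kS_k)+h\mathcal E_k+M_{k+1}-M_k, \tag{C.1}$$

*where $\|\mathcal E_k\|\le\xi$ and $\|\mathcal E_k\|_{\max}\le\xi\omega_k$. With probability at least $1-n^{-3}$, for all $k\le k_*=\lfloor L^2/h\rfloor$,*

$$\|M_k\|\le\xi,\qquad\|M_k\|_{\max}\le\xi u_0,\qquad\Big|\frac1n\sum_{j<k}\langle d_j,z_{j+1}-z_j\rangle\Big|\le\xi. \tag{C.2}$$

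**Proof.** Let $M_k$ be the sum of the conditionally centered increments of $S_k$. Condition on $P=P_k$, and put $p=Px$, $q=P^\perp x$, $X=\|p\|_2^2$ and $Y=\|q\|_2^2$. The update replaces the direction $p$ in the row space by $p+\eta Xq$ and fixes the rest of that space. Thus

$$P_{k+1}-P=\eta\,\frac{pq^T+qp^T+\eta Xqq^T-\eta Ypp^T}{1+\eta^2XY}. \tag{C.3}$$

*Drift.* Given $v$, the variance of $X$ is at most $Cn$. Its conditional mean $\operatorname{tr}(PG)$ changes by at most $C$ when one $v_l$ changes, because $G$ then changes by a bounded rank-one matrix. Lemma 5 gives $\operatorname{Var}X\le Cn$, and likewise $\operatorname{Var}Y\le Cn$.

As functions of $(\eta X,\eta Y)$, the scalar coefficients in the fraction in (C.3) have gradients bounded by $C(1+\eta X+\eta Y)^2$. By (B.1), all fixed moments of $\eta\|x\|_2^2$ and of unit linear functionals of $x$ are bounded. By Cauchy–Schwarz, replacing $X,Y$ by their means $\bar X,\bar Y$ therefore changes the expectation of (C.3) by $O(\eta^2\sqrt n)$:

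$$\mathbb E[P_{k+1}-P]=\frac{\eta\Pi_P(\Sigma_P)+\eta^2(\bar XP^\perp\Sigma_PP^\perp-\bar YP\Sigma_PP)}{1+\eta^2\bar X\bar Y}+O(\eta^2\sqrt n).$$

Proposition 2 gives

$$\Pi_P(\Sigma_P)=\tfrac{\kappa\beta}8(D-SDS)+O(L\beta^2\omega_k),\qquad \Sigma_P=b_1P+b_0P^\perp+O(\beta\omega_k),$$

with bounded scalars $b_0,b_1$. Hence $\bar X=mb_1+O(n\beta\omega_k)$ and $\bar Y=mb_0+O(n\beta\omega_k)$. The bracket multiplying $\eta^2$ is therefore $-mb_0b_1S+O(n\beta\omega_k)$, and the denominator is $1+O(\eta^2n^2)$. Since $\eta^2n/h\le C\rho^{10}$ and $n^{-1/2}\le\omega_k$,

$$\mathcal E_k=t_kS_k+O\big((L\beta+\rho^{10})\omega_k\big),\qquad |t_k|\le C\rho^{10},$$

for a scalar $t_k$. Both bounds on $\mathcal E_k$ follow.

*Noise.* For a unit vector $w$, (C.3) and $\|P_{k+1}-P\|\le1$ give

$$|w^T(P_{k+1}-P)w|\le2\eta\big[(w^Tp)^2+(w^Tq)^2\big]+\mathbf 1\{\eta\|x\|_2^2>1\}.$$

The last event has probability at most $e^{-c/\eta}$. The increments of $w^TM_kw$ thus have conditional subexponential norm at most $C\eta$. Their conditional moment generating functions are at most $e^{Ct^2\eta^2}$ for $|t|\le c/\eta$ [19, Proposition 2.7.1]. Doob's inequality yields

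$$\mathbb P\Big(\max_{k\le k_*}|w^TM_kw|>C\eta\sqrt{k_*y}\Big)\le2e^{-y},\qquad 0<y\le k_*.$$

We have $\eta^2k_*\le CL^2\rho^{10}/n$. For the first bound in (C.2), take $y=3n$ on a $1/4$-net of the sphere with at most $9^n$ points. For the second, take $y=6L$ on the vectors $e_i$ and $(e_i+e_j)/\sqrt2$. The increments in the third bound are predictable combinations of diagonal increments, with total absolute weight at most one. The same tail bound with $y=6L$ applies to them. ∎

### C.2 Geometry of the Initial Subspace

For $\theta\in\mathbb R^n$, let $S[\theta]$ be the reflection in $e^{\operatorname{diag}\theta}\operatorname{ran}P_0$, and let $d[\theta]$ be its diagonal. Define $\tau(\theta)_i=\tanh(\theta_i-b)$, with the unique scalar $b$ that makes these entries sum to zero.

The Jacobian of $\tau$ is $\operatorname{diag}(w)-ww^T/\sum_iw_i$, where $w_i=\operatorname{sech}^2(\theta_i-b)$. It lies between $0$ and $I$, so $\tau$ is $1$-Lipschitz in $\ell_2$. Differentiating the projection onto a moving subspace gives

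$$\frac{d}{dt}S[\theta+tw]=\operatorname{diag}(w)-S\operatorname{diag}(w)S,\qquad S=S[\theta+tw]. \tag{C.4}$$

In particular, $d[\cdot]$ is $2$-Lipschitz. Finally, put $\zeta=d_0/u_0$ and $\phi_u(z)=uz/\sqrt{1+u^2z^2}$.

**Lemma 7 (Uniform Initialization Bounds).** *With probability at least $1-n^{-3}$:*

*(a) $\omega_0\le C\sqrt{L/n}$.*

*(b) $\|K_0w\|_2\le C\|w\|_\infty$ whenever $\sum_iw_i=0$.*

*(c) $\big|\frac1n\sum_i\phi_u(\zeta_i)^j-\mathbb E\phi_u(Z)^j\big|\le n^{-2/5}$ for $j=1,2$ and all $0\le u\le n^{1/50}$.*

*(d) $\|d[\theta]-\tau(\theta)\|_{\rm av}\le n^{-1/5}$ whenever $\|\theta\|_\infty\le L/15$.*

**Proof.** We use concentration on $SO(n)$ [12, Theorem 5.17] in the following form. If $f(S_0)$ is $1$-Lipschitz in Frobenius norm, then

$$\mathbb P(|f-\mathbb Ef|>t)\le2e^{-cnt^2}. \tag{C.5}$$

(a) The entries of $S_0$ are centered, so (C.5) and a union bound suffice.

(b) The entry $(S_0)_{ii}$ has law $2\operatorname{Beta}(n/4,n/4)-1$. This is also the law of one coordinate of a uniform unit vector in $\mathbb R^{n/2+1}$. Given this entry, the rest of the row is uniform on a sphere of radius at most one.

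For a zero-sum sign vector $w$ and a uniform unit vector $(U_j)_{j\ne i}$, the sum $\sum_{j\ne i}U_j^2w_j$ has mean $-w_i/(n-1)$ and variance at most $C/n$. Hence $\mathbb E\|K_0w\|_2^2\le C$. The vector $K_0w$ is the diagonal of $S_0\operatorname{diag}(w)S_0$, so its norm is $2$-Lipschitz in $S_0$. Apply (C.5) with a large constant $t$ to all such sign vectors, of which there are at most $2^n$. Since $n$ is even, their convex hull is the zero-sum slice of $[-1,1]^n$.

(c) Multiplying $(S_0)_{ii}$ by an independent chi variable with $n/2+1$ degrees of freedom produces a standard Gaussian $Z$ with $\mathbb E|\zeta_i-Z|\le Cn^{-1/2}$. The functions $\phi_u^j$ are $2u$-Lipschitz, and the empirical averages in (c) are $2u$-Lipschitz in $S_0$. By (C.5), the errors are at most $Cn^{1/50}\sqrt{L/n}$ on a grid of values of $u$ with spacing $1/n$. The bounds $|\partial_u\phi_u(z)|\le|z|$ and $|\zeta_i|\le\sqrt n$ extend this to all $u$.

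(d) Put $R=L/15$ and fix $\theta$. Realize $\operatorname{ran}P_0$ as the column space of an $n\times m$ Gaussian matrix with rows $g_i^T$. Let $\Omega=\sum_je^{2\theta_j}g_jg_j^T$, and let $\Omega_i$ omit term $i$. The Sherman–Morrison formula gives

$$d[\theta]_i=\tanh\big(\theta_i+\tfrac12\log g_i^T\Omega_i^{-1}g_i\big).$$

With probability $1-Cne^{-cn}$, the singular values of the Gaussian matrix and its one-row deletions lie in $[c\sqrt n,C\sqrt n]$ [19, Section 7.3]. The spectra of $\Omega$ and all $\Omega_i$ then lie in $[ce^{-2R}n,Ce^{2R}n]$. In particular, $\operatorname{tr}\Omega^{-1}\ge ce^{-2R}$.

Interlacing gives $|\operatorname{tr}\Omega_i^{-1}-\operatorname{tr}\Omega^{-1}|\le\|\Omega_i^{-1}\|$. Bernstein's inequality, conditionally on $\Omega_i$, now shows that with probability $1-O(n^{-2})$,

$$\max_i\big|\log g_i^T\Omega_i^{-1}g_i-\log\operatorname{tr}\Omega^{-1}\big|\le Ce^{4R}\sqrt{L/n}.$$

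Since $\sum_id[\theta]_i=0$, monotonicity places $-\frac12\log\operatorname{tr}\Omega^{-1}$ within the same distance of the scalar $b$ defining $\tau(\theta)$. Therefore

$$\mathbb E\|d[\theta]-\tau(\theta)\|_2\le Ce^{4R}\sqrt L.$$

To make this uniform, write $P_H$ for the projection onto $H$. For subspaces $H,H'$ of equal dimension and an invertible $B$,

$$P_{BH'}^\perp P_{BH}=P_{BH'}^\perp B\,P_{H'}^\perp P_H\,B^{-1}P_{BH},\qquad \|P_H-P_{H'}\|_F=\sqrt2\|P_{H'}^\perp P_H\|_F.$$

Thus $S[\theta]$ is $e^{2R}$-Lipschitz in $S_0$. Apply (C.5), rescaled by this constant, with $t=C\sqrt L$ on a grid of $[-R,R]^n$ with spacing $1/n$. The grid has at most $e^{2nL}$ points. The Lipschitz bounds in $\theta$ then give

$$\sup_\theta\|d[\theta]-\tau(\theta)\|_2\le Cn^{4/15}\sqrt L\le n^{3/10}.\qquad∎$$

### C.3 Amplification of the Initial Diagonal

Work on the events of Lemmas 6 and 7. Let $k_1$ and $k_2$ be the first indices with $u_k\ge\rho$ and $u_k\ge\rho^{-1/2}$, respectively. Then $hk_2\le L$. We repeatedly use $h\sum_{j<k}u_j=u_k-u_0$.

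*Step 1: The linear propagator.* Put $B=I+h(I-K_0)$. Each row of $K_0$ has Euclidean norm at most $\omega_0$. For zero-sum $w$, Lemma 7 therefore gives

$$\|K_0w\|_\infty\le\|w\|_\infty,\qquad\|K_0^2w\|_\infty\le C\omega_0\|w\|_\infty\le L^{-2}\|w\|_\infty.$$

When $hk\le L$, the coefficient of $K_0^j$ in $(1+h)^{-k}B^k$ has absolute value at most $L^j/j!$. Summing these terms, and using Lemma 7(b) once more for the second bound, gives

$$\|B^kw\|_\infty\le CL(1+h)^k\|w\|_\infty,\qquad\|B^kw-(1+h)^kw\|_2\le CL^2(1+h)^k\|w\|_\infty. \tag{C.6}$$

*Step 2: Induction.* We claim that for $k\le k_1$,

$$\|d_k\|_\infty\le L^2u_k,\qquad\omega_k\le3L^2u_k. \tag{C.7}$$

This holds at $k=0$. Suppose it holds before $k$. Since $\|D_j-S_jD_jS_j\|\le2\|d_j\|_\infty$, summing (C.1) gives $\|S_j-S_0\|\le5L^2\rho$ for $j\le k$. It also gives

$$\omega_k\le\omega_0+2L^2u_k+3\xi L^2u_k+\xi u_0\le3L^2u_k.$$

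The diagonal of (C.1) is

$$d_{j+1}=Bd_j+hf_j+z_{j+1}-z_j,\qquad f_j=(K_0-K_j)d_j+((\mathcal E_j)_{ii})_i.$$

All these vectors have zero sum, because $\operatorname{tr}S_j=0$ identically. By Cauchy–Schwarz, each row of $K_j-K_0$ has absolute sum at most $2\|S_j-S_0\|$. Hence $\|f_j\|_\infty\le CL^4\rho u_j$ for $j<k$. Solving the recursion and summing the noise by parts gives

$$d_k-B^kd_0=z_k+h\sum_{j<k}B^{k-1-j}\big(f_j+(I-K_0)z_j\big).$$

By (C.2) and (C.6), the right side has sup norm at most $CL^6\rho u_k$. Also $\|B^kd_0\|_\infty\le CL^{3/2}u_k$. This proves (C.7).

Combining the last identity with the second bound in (C.6) yields

$$\|d_k-u_k\zeta\|_{\rm av}\le CL^6\rho u_k\qquad(k\le k_1). \tag{C.8}$$

### C.4 Separation and Proof of Theorem 3

*Step 1: Reduction to a diagonal rescaling.* Set $\theta_k=h\sum_{j<k}d_j$. Use (C.7) before $k_1$ and $\|d_j\|_\infty\le1$ afterwards. For $k\le k_2$,

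$$\|\theta_k\|_\infty\le h\sum_{j<k}\|d_j\|_\infty\le1+\tfrac32\log(1/\rho)\le L/15.$$

By (C.4),

$$S[\theta_{k+1}]=S[\theta_k]+h\big(D_k-S[\theta_k]D_kS[\theta_k]\big)+O(h^2).$$

Subtracting this from (C.1) and summing gives

$$\|S_k-S[\theta_k]\|\le CL\xi+2h\sum_{j<k}\|d_j\|_\infty\|S_j-S[\theta_j]\|.$$

Discrete Gronwall bounds the left side by $CL\xi\rho^{-3}=CL^3\rho^2$. Lemma 7(d) is uniform in $\theta$, so it applies to the random $\theta_k$ and yields

$$\|d_k-\tau(\theta_k)\|_{\rm av}\le CL^3\rho^2. \tag{C.9}$$

*Step 2: The scalar profile.* Put $\bar\theta_k=\operatorname{arsinh}(u_k\zeta)$ entrywise. Then $\tanh\bar\theta_k=\phi_{u_k}(\zeta)$, and

$$\bar\theta_{k+1}=\bar\theta_k+h\phi_{u_k}(\zeta)+O(h^2)$$

in each entry. The entries of $\tau(\bar\theta_k)-\tanh\bar\theta_k$ share one sign and have size at most two. Since $\mathbb E\phi_u(Z)=0$, Lemma 7(c) gives

$$\|\tau(\bar\theta_k)-\phi_{u_k}(\zeta)\|_{\rm av}^2\le2\Big|\frac1n\sum_i\phi_{u_k}(\zeta_i)\Big|\le2n^{-2/5}.$$

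Write $y_k=\|\theta_k-\bar\theta_k\|_{\rm av}$. As $\tau$ is $1$-Lipschitz, (C.9) implies

$$\|d_k-\phi_{u_k}(\zeta)\|_{\rm av}\le y_k+CL^3\rho^2,\qquad y_{k+1}\le(1+h)y_k+ChL^3\rho^2.$$

Summing (C.8), and using $\|\zeta\|_\infty\le C\sqrt L$ and $|\operatorname{arsinh}t-t|\le|t|^3$, gives $y_{k_1}\le CL^6\rho^2$. The growth factor from $k_1$ to $k$ is at most $u_k/\rho$. Therefore

$$\|d_k-\phi_{u_k}(\zeta)\|_{\rm av}\le CL^6\rho u_k\le CL^6\sqrt\rho\qquad(k_1\le k\le k_2).$$

For $k<k_1$, the same bound follows from (C.8) and $|\phi_u(z)-uz|\le|uz|^3$. Since $E_{\rm mix}(P_k)=1-\|d_k\|_{\rm av}^2$, Lemma 7(c) with $j=2$ proves (3) for $k\le k_2$.

*Step 3: Persistence.* We have $\|d_{j+1}\|_2^2\ge\|d_j\|_2^2+2\langle d_j,d_{j+1}-d_j\rangle$ and $I-K_j\succeq0$. For $k_2\le k\le k_*$, equations (C.1) and (C.2) thus give

$$E_{\rm mix}(P_k)\le E_{\rm mix}(P_{k_2})+2L^2\xi+4\xi.$$

Finally, $\mathbb E(1+u^2Z^2)^{-1}\le2/u$. Both terms inside the absolute value in (3) are therefore at most $CL^6\sqrt\rho$ throughout this range. ∎

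## D Recovery of the Mixing Matrix

### D.1 Proof of Theorem 4(i)

For large $n$, the parameters satisfy Theorem 3, and each run ends with $hk\in[2L,L^2]$. Each output therefore has $E_{\rm mix}\le\epsilon':=CL^6\sqrt\rho$ with probability at least $1-n^{-2}$. The total number of observations is at most $9nL^{5/2}\rho^{-20}\le nL^{363}\epsilon^{-40}$.

*Step 1: Distinct words.* Condition on $E_{\rm mix}\le\epsilon'$ in every run. The sign vectors $\operatorname{sign}d^{(l)}$ remain independent across runs. Each is exchangeable, because the algorithm and the conditioning are invariant under permutations of the sources.

By (2) and $\sum_id_i=0$, each sign vector has sum at most $n\epsilon'$ in absolute value. Two given coordinates therefore agree with probability at most $(1+\epsilon'^2)/2\le0.6$. The words $\sigma(i)=(\operatorname{sign}d_i^{(l)})_{l\le r}$ are all distinct except with probability $n^2(0.6)^r\le n^{-2}$.

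*Step 2: Accumulation of errors.* Define $Q_\sigma$ for all words, ignoring pruning. Let $\bar Q_\sigma$ be the same products formed from $\bar P^{(l)}_\pm=(I\pm\operatorname{diag}(\operatorname{sign}d^{(l)}))/2$. Put

$$\delta_l^2=\sum_{\sigma\in\{\pm\}^l}\|Q_\sigma-\bar Q_\sigma\|_F^2.$$

We have

$$Q_{\sigma\pm}-\bar Q_{\sigma\pm}=P^{(l)}_\pm(Q_\sigma-\bar Q_\sigma)+(P^{(l)}_\pm-\bar P^{(l)}_\pm)\bar Q_\sigma.$$

The first terms have total squared norm $\delta_{l-1}^2$. The $\bar Q_\sigma$ at each level are orthogonal projections summing to $I$, so by (2) the second terms have total squared norm at most $n\epsilon'$. Hence $\delta_r\le r\sqrt{n\epsilon'}$.

*Step 3: Extraction.* With distinct words, $\bar Q_{\sigma(i)}=e_ie_i^T$, and every other final $\bar Q_\sigma$ is zero. All but at most $16\delta_r^2$ indices satisfy $\|Q_{\sigma(i)}-e_ie_i^T\|_F\le1/4$. Their words survive, because Frobenius norms decrease along branches. At most $2\delta_r^2$ words outside $\{\sigma(i)\}$ survive, so truncation removes at most that many vectors.

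The best rank-one approximation of $Q_{\sigma(i)}$ is within $2\|Q_{\sigma(i)}-e_ie_i^T\|_F$ of $e_ie_i^T$. This also bounds the sine of the angle between its range and $e_i$. Adding the three contributions,

$$\ell(\hat A,A)\le22\delta_r^2/n\le CL^8\sqrt\rho\le\epsilon.$$

The total failure probability is at most $(r+1)n^{-2}\le1/n$. At each level $\sum_\sigma\|Q_\sigma\|_F^2=n$, so at most $2n$ words survive and the running time is polynomial. ∎

### D.2 Proof of Theorem 4(ii)

Draw $A$ from Haar measure. Let $\mathbb P$ be the joint law of $A$, the procedure's randomness and the observations. Let $\mathbb Q$ be the corresponding law when the observations are independent $N(0,I)$ vectors.

By (B.1), each observation under $\mathbb P$ is conditionally a mixture of centered Gaussians with covariance between $v_-I$ and $2v_+I$. Convexity and the chain rule for relative entropy give $\operatorname{KL}(\mathbb P\|\mathbb Q)\le CnN$.

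Let $\mathcal A$ be the event $\ell\le1/4$. On this event, some permutation matches at least $n/2$ columns with squared inner product at least $1/2$. There are at most $n!\,2^n$ choices of the permutation and of $n/2$ such columns.

Under $\mathbb Q$, the estimate is independent of $A$. Expose the chosen columns one at a time. Each is uniform on the unit sphere of a subspace of dimension greater than $n/2$, so it meets its requirement with conditional probability at most $2e^{-n/8}$. Hence

$$\mathbb Q(\mathcal A)\le n!\,2^n(2e^{-n/8})^{n/2}\le e^{-cn^2}.$$

Data processing gives $\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2$. Since $\mathbb P(\mathcal A)\ge1/2$, it follows that $N\ge cn$. ∎
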